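# How many samples restore detailed balance? Sharp thresholds for the Langevin model of SGD in linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) on an underparameterized linear network breaks detailed balance. The effect is usually neglected once the sample number $P$ is large compared with the input dimension $N$. We determine how many samples are actually needed, for the additive-noise Langevin model of SGD with Gaussian inputs and one output. Our measure is the entropy production rate $\Pi$.

For Gaussian label noise and $N\log^3N\le P\le\mathrm{poly}(N)$, a single-layer network has $\Pi\simeq N^3/P^2$. A two-layer network with a bounded Hessian spectrum of non-vanishing width has $\Pi$ of order $N^2/P$. We also obtain the exact law for $P\propto N$.

For a single layer and $N<P\le N^{2-\eta}$, we then bound what other labels can achieve. Every nonzero label noise that is independent of the inputs gives $\Pi\gtrsim N^4/P^3$, and random signs attain this order for $P\ge N\log^3N$. For labels chosen with knowledge of the inputs, and not exactly fitted, the smallest $\Pi$ diverges if $P\le(1-\eta)N\log_4N$ and vanishes if $P\ge N\log_4N$. All statements hold with probability tending to one as $N\to\infty$.

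## I. Introduction

### 1. Motivation

At the end of training, the weights of an underparameterized network keep fluctuating around a minimum of the loss. For small learning rates, these fluctuations are modeled by an Ornstein–Uhlenbeck process [2]. The process obeys detailed balance exactly when its noise covariance commutes with the Hessian.

Gross, Raulf and Räth [1] showed that a finite set of Gaussian samples with noisy labels violates this condition. They observed numerically that the detailed-balance formula for the weight covariance is adequate for $P\gtrsim2N$. They also argued that detailed balance becomes exact as $P/N\to\infty$. Their two-layer theory, including the inverse variance-flatness relation, assumes it.

We ask how far these statements can be strengthened. Does the *trajectory* become reversible when $P/N$ is large? If not, could better labels make it so? At fixed $N$, the limit $P\to\infty$ poses no problem. In high dimension, however, we find that no choice of labels with nonzero residuals restores detailed balance in a single-layer network with $O(N)$ samples.

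### 2. Related work

*Non-equilibrium steady states of SGD.* Stationary currents of SGD are analyzed in [3,4], and entropy production and fluctuation theorems in [5]. Recent work treats irreversibility at finite step size [6,7] and the thermodynamic cost of simple linear regression [8]. The closest study is [1], from which we take the model and the finite-sample noise covariance. To our knowledge, the joint dependence of the entropy production on $N$ and $P$ has not been determined, and no lower bound valid for all labels is known.

*Entropy production of linear diffusions.* The general trace formula for Ornstein–Uhlenbeck processes is standard [9], as is its connection with guessing the direction of time [10]. Random non-normal drift matrices are considered in [11]. Here the drift is symmetric, and drift and noise are built from the same samples.

*Vector balancing.* The factor $4^{-P/N}$ below originates in the discrepancy of random vectors [12,13]. Our construction uses a theorem of Turner, Meka and Rigollet [12], and our lower bound adapts the first-moment argument of that literature. The near-orthogonality of random rank-one matrices, which we take from [14], is also central to ellipsoid fitting [15].

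### 3. Outline of the present work

Section II separates the entropy production into a Hessian factor and a noise factor. Section III evaluates both for Gaussian label noise, at any depth. Section IV proves the lower bounds for general labels and gives examples that attain them. The appendices contain the random-matrix estimates.

## II. Entropy production of linear networks

### A. Model

The design matrix $X\in\mathbb R^{N\times P}$, with $P>N$, has independent $\mathcal N(0,1)$ entries. The relaxation time of a typical single-layer mode is then of order one. We set $\alpha=N/P$ and $H=XX^T/P$, and use the polar decomposition

$$X=\sqrt P\,H^{1/2}U^T .$$

Here $U\in\mathbb R^{P\times N}$ is a Haar-distributed orthonormal frame, independent of $H$, with rows $u_\mu^T$. The eigenbasis of $H$ is Haar distributed and independent of its eigenvalues.

Labels $y\in\mathbb R^P$ determine the least-squares solution $w^*$ and the residual $r=(I-UU^T)y$. We always assume $r\ne0$, since otherwise there is no gradient noise. For mini-batches of size $S$, drawn uniformly with replacement, the noise covariance at $w^*$ is $X\operatorname{diag}(r_\mu^2)X^T/(SP)$ [1]. This equals $H^{1/2}EH^{1/2}/S$, where

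$$E=\mathcal L(K),\qquad K_\mu=r_\mu^2,\qquad \mathcal L(k)=\sum_\mu k_\mu u_\mu u_\mu^T. \tag{1}$$

Note that $\mathcal L(\mathbf 1)=I$. Almost surely, any $N$ samples are linearly independent. Since $Xr=0$, the residual has more than $N$ nonzero entries, so $E$ is positive definite.

A linear network with one output computes $x\mapsto w(\theta)\cdot x$. Let $\theta^0$ satisfy $w(\theta^0)=w^*$, and assume that $J=\partial w/\partial\theta$ has rank $N$ there. Write $H^{1/2}J=\Gamma^{1/2}V^T$, with $V^TV=I$ and

$$\Gamma=H^{1/2}JJ^TH^{1/2}.$$

The Hessian is $V\Gamma V^T$, and the noise covariance is proportional to $V\Gamma^{1/2}E\Gamma^{1/2}V^T$. In the linearized Langevin equation the zero modes are frozen. After rescaling, the remaining modes obey

$$dz=-\Gamma z\,dt+C^{1/2}dB,\qquad C=\Gamma^{1/2}E\,\Gamma^{1/2}. \tag{2}$$

A single layer has $\Gamma=H$. Two layers have $JJ^T=W_1^TW_1+\|W_2\|^2I$. All our results concern the stationary solution of Eq. (2).

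We write "w.h.p." for "with probability tending to one as $N\to\infty$". The relation $A\simeq B$ means $A=(1+o(1))B$ in probability. Constants $c,c_0,c_1$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $N$, $P$ or the labels. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $A^\circ$ is the traceless part of a matrix $A$.

### B. Entropy production

Let $\mathbb P_T$ be the law of $(z(t))_{0\le t\le T}$, and let $\mathbb P_T^{\rm rev}$ be that of $(z(T-t))_{0\le t\le T}$. The entropy production rate is

$$\Pi=T^{-1}\,\mathrm{KL}(\mathbb P_T\,\|\,\mathbb P_T^{\rm rev}).$$

It vanishes exactly under detailed balance. It is unchanged when $E$ is multiplied by a constant, so we may rescale $r$ freely.

Denote the eigenvalues of $\Gamma$ by $\gamma_i$ and those of $E$ by $e_a$. We measure their spread by

$$d_{ij}=\frac{(\gamma_i-\gamma_j)^2}{2(\gamma_i+\gamma_j)},\qquad \beta_{ab}=\frac{(e_a-e_b)^2}{e_ae_b}.$$

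A bar denotes the average over distinct indices, and the subscript "max" denotes the maximum. Finally, set $F_t=\Gamma e^{-t\Gamma}$ and $G_{ab}=\int_0^\infty (F_t)_{ab}^2\,dt$, with entries taken in the eigenbasis of $E$.

**Lemma 1.** *One has*

$$\Pi=\sum_{a\ne b}G_{ab}\beta_{ab},\qquad \sum_{b:\,b\ne a}G_{ab}\le d_{\max}\le 2N\bar d. \tag{3}$$

*If $Y=f(E)$ has entries $Y_{ij}$ in the eigenbasis of $\Gamma$, then*

$$\sum_{a,b}G_{ab}\,[f(e_a)-f(e_b)]^2=\sum_{i,j}d_{ij}Y_{ij}^2=:|Y|_d^2. \tag{4}$$

*Proof.* The stationary covariance $M=\int_0^\infty e^{-t\Gamma}Ce^{-t\Gamma}dt$ solves $\Gamma M+M\Gamma=C$. Let $Q=\Gamma M-M\Gamma=2\Gamma M-C$, which is the antisymmetric matrix of [1,4]. The reversed process has the same initial law and noise, and drift $-M\Gamma M^{-1}z$. The two drifts differ by $QM^{-1}z$, so Girsanov's theorem gives

$$\Pi=\tfrac12\operatorname{tr}(M^{-1}Q^TC^{-1}Q)=2\operatorname{tr}(\Gamma C^{-1}\Gamma M)-\operatorname{tr}\Gamma=2\int_0^\infty\operatorname{tr}(E^{-1}F_tEF_t-F_t^2)\,dt.$$

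Evaluating the last trace in the eigenbasis of $E$ gives the formula for $\Pi$.

Direct integration shows that

$$d_{ij}=\int_0^\infty(\gamma_ie^{-t\gamma_i}-\gamma_je^{-t\gamma_j})^2dt. \tag{5}$$

Both sides of Eq. (4) therefore equal $\int\|[F_t,Y]\|_F^2dt$. Likewise, $\sum_{b\neq a}G_{ab}=\frac12\sum_{i,j}p_ip_jd_{ij}\le d_{\max}$, where $p_i$ are the squared coordinates of the $a$th eigenvector of $E$ in the eigenbasis of $\Gamma$. Finally, Eq. (5) implies $d_{ij}\le2(d_{ik}+d_{kj})$. Summing over $k$ gives $d_{\max}\le2N\bar d$. ∎

### C. Averaging over the relative orientation

**Lemma 2.** *Fix $E$ and the eigenvalues of $\Gamma$, and let the eigenbasis of $\Gamma$ be Haar distributed. For any fixed symmetric weights $\beta_{ab}\ge0$, set $\Phi=\sum_{a\ne b}G_{ab}\beta_{ab}$. Then*

$$\mathbb E\Phi=\frac{N(N-1)}{2(N+2)}\,\bar d\,\bar\beta. \tag{6}$$

*If this is positive and $0<\delta<1$, then*

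$$\Pr\big(|\Phi/\mathbb E\Phi-1|>\delta\big)\lesssim e^{-c\delta^2\varrho},\qquad \varrho=N^2\frac{\bar d}{d_{\max}}\frac{\bar\beta}{\beta_{\max}}.$$

*Proof.* For $a\ne b$, orthogonal invariance gives $\mathbb E(F_t)_{ab}^2=\|F_t^\circ\|_F^2/[(N-1)(N+2)]$. By Eq. (5), $\int\|F_t^\circ\|_F^2dt=(N-1)\bar d/2$. This proves Eq. (6).

An infinitesimal rotation $A$ of the eigenbasis changes $F_t$ by $\delta F_t$, with $\int\|\delta F_t\|_F^2dt=\sum d_{ij}A_{ij}^2$. Hence $\sqrt\Phi$ is Lipschitz on $SO(N)$ with constant $L=(\beta_{\max}d_{\max})^{1/2}$. An $L$-Lipschitz function on $SO(N)$ deviates from its mean by more than $s$ with probability at most $2e^{-cNs^2/L^2}$ [16]. In particular, its mean and its root mean square differ by $O(L/\sqrt N)$. Since $N\,\mathbb E\Phi/L^2\asymp\varrho$, the tail bound follows. ∎

For a single layer, the singular values of $X/\sqrt P$ lie w.h.p. within $2\sqrt\alpha$ of one, and $\|H^\circ\|_F^2\simeq N\alpha$. We also have $(\gamma_i-\gamma_j)^2/(4\gamma_{\max})\le d_{ij}\le(\sqrt{\gamma_i}-\sqrt{\gamma_j})^2$. Therefore

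$$\bar d\asymp d_{\max}\asymp\alpha\quad\text{w.h.p.},\qquad\text{and}\qquad \bar d\simeq\alpha/2\quad\text{if }\alpha\to0. \tag{7}$$

## III. Gaussian label noise

### A. Asymptotic law at any depth

Let $y=X^Tv+\epsilon$, with $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I)$ and with $v$, $X$, $\epsilon$ independent. We assume that $\theta^0$ depends on the data only through $H$ and $w^*$. This includes the choice made in [1], namely the limit of full-batch gradient flow from an independent initialization.

For $0<\alpha<1$ and $g\sim\mathcal N(0,1)$, define $t_\alpha>0$ and $m(\alpha)$ by

$$\mathbb E\,\frac1{1+t_\alpha g^2}=1-\alpha,\qquad m(\alpha)=\frac{1-\alpha}{\alpha}\,t_\alpha .$$

Jensen's inequality gives $m(\alpha)>1$.

**Theorem 1.** *Under these assumptions, the following holds for a linear network of any depth with one output.*

*(a) If $N/P\to\alpha\in(0,1)$, then $\Pi\simeq N\,\bar d\,[m(\alpha)-1]$.*

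*(b) If $N\log^3N\le P\le N^{q}$ for some fixed $q$, then $\Pi\simeq 2\,\bar d\,N^2/P$.*

*Proof.* We have $w^*=v+(PH)^{-1/2}U^T\epsilon$. Given $X$, the vector $U^T\epsilon$ has law $\mathcal N(0,\sigma_\epsilon^2I)$ and is independent of $r$. The conditional law of $r$ depends only on $U$. Thus $(U,r)$ is independent of $(H,w^*)$, and $E$ is independent of $\Gamma$.

Moreover, $(UO,r)$ has the same law as $(U,r)$ for every orthogonal $O$. The relative orientation of $E$ and $\Gamma$ is therefore Haar distributed, and Lemma 2 applies given both spectra.

Appendix A shows that $\bar\beta\to2[m(\alpha)-1]$ in case (a), and $\bar\beta\simeq4\alpha$ in case (b). In both cases $\beta_{\max}\lesssim\bar\beta\log^2P$ w.h.p. If $\bar d=0$, then $\Pi=0$. Otherwise Eq. (3) gives $\varrho\gtrsim N/\log^2P\to\infty$, whatever the spectrum of $\Gamma$. Hence $\Pi\simeq N\bar d\bar\beta/2$. ∎

### B. Single- and two-layer networks

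*Single layer.* Equation (7) and Theorem 1(b) give

$$\Pi\simeq N^3/P^2. \tag{8}$$

The entropy production per weight is small in this range. Its total, however, vanishes only for $P\gg N^{3/2}$.

In the proportional regime, let $\mu_\alpha$ be the Marchenko–Pastur law of mean one. Then

$$\frac\Pi N\to[m(\alpha)-1]\iint\frac{(x-x')^2}{2(x+x')}\,d\mu_\alpha(x)\,d\mu_\alpha(x'). \tag{9}$$

At $P=2N$, this is approximately $0.37$. At $\alpha=1$, the measure $x\,d\mu_1(x)$ is the semicircle law on $[0,4]$, and the double integral evaluates to $32/(3\pi)-3$. Since $t_\alpha\sim\pi/[2(1-\alpha)^2]$ as $\alpha\to1$, the limit in Eq. (9) diverges as

$$\Big(\frac{16}3-\frac{3\pi}2\Big)\frac1{1-\alpha}.$$

The entropy production thus has a simple pole at the interpolation threshold, as the test loss does.

*Two layers.* Take pure-noise labels of unit variance and a hidden width $N_h$ with $N_h/N$ converging in $(0,1]$. Initialize $W_1$ and $W_2$ with Gaussian entries of variance $1/N$ and $1/N_h$. Suppose that gradient flow converges to a minimum with $W_2\ne0$.

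The flow conserves $W_1W_1^T-W_2^TW_2$. Hence $W_1W_1^T$ is a rank-two perturbation of its initial Wishart value, and

$$\|w^*\|^2\ge\|W_2\|^4-\|W_2\|^2\|W_2(0)\|^2 .$$

In the range of Theorem 1(b), we have $\|w^*\|\to0$ and $\|H-I\|\to0$. So $\Gamma$ is bounded, and its spectrum has a width of order one. Therefore $\bar d\asymp1$ and

$$\Pi\asymp N^2/P\quad\text{w.h.p.} \tag{10}$$

In [1], the spread of the eigenvalues of $W_1W_1^T$ produces the inverse variance-flatness relation. The same spread raises the threshold for detailed balance from $N^{3/2}$ to $N^2$.

### C. The arrow of time

A large relative entropy could in principle come from rare paths. The next statement shows when it is visible in a single typical run.

**Proposition.** *Suppose that $\|E-I\|\to0$ after rescaling, and that the spectrum of $\Gamma$ stays in a compact subset of $(0,\infty)$. Then, uniformly in $T$,*

$$\|\mathbb P_T-\mathbb P_T^{\rm rev}\|_{\rm TV}=\operatorname{erf}\big(\tfrac12\sqrt{\Pi T}\big)+o(1).$$

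*Proof.* Under $\mathbb P_T$, the log-likelihood ratio is $\ell=\int b\cdot dB+\frac12\int\|b\|^2dt$, with $b=-C^{-1/2}QM^{-1}z$. Write $\frac12\|b\|^2=z^TRz$. The assumptions give $\|M-I/2\|\to0$ and $\|Q\|\to0$. Hence $\|R\|\to0$ and $\operatorname{tr}R\asymp\Pi$.

Correlations of $z$ decay at a uniform exponential rate, so Wick's formula yields

$$\operatorname{Var}\int_0^Tz^TRz\,dt\lesssim T\operatorname{tr}R^2=o(\Pi T).$$

Pass to a subsequence with $\Pi T\to s\in[0,\infty]$. For finite $s$, the martingale central limit theorem gives $\ell\Rightarrow\mathcal N(s,2s)$. For $s=\infty$, Chebyshev's inequality gives $\ell\to\infty$. The total variation distance equals $\mathbb E(1-e^{-\ell})_+$, which tends to $\operatorname{erf}(\sqrt s/2)$. ∎

By Appendix A, this applies to a single layer in the range of Eq. (8). An observer who knows the data can read off the direction of time from a run of length $T\gg P^2/N^3$, and cannot do so for $T\ll P^2/N^3$.

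## IV. Lower bounds for general labels

From now on, the network has a single layer and $N<P\le N^{2-\eta}$, with $\eta\in(0,1)$ fixed.

### A. Geometry of the residuals

If all residuals had the same magnitude, then $E\propto I$ and $\Pi=0$. We measure the distance from this situation by

$$D(r)=\inf_{b>0}\sum_\mu\min\{(|r_\mu|/b-1)^2,\,1\}.$$

The following properties of $\mathcal L$ are proved in Appendix B.

**Lemma 3.** *W.h.p., the following hold simultaneously for all $k\in\mathbb R^P$.*

1. *$c_0\alpha\le\|u_\mu\|^2\lesssim\alpha$ for every $\mu$, where $0<c_0\le1$.*
2. *$\|\mathcal L(k)\|_F\gtrsim\alpha\|k\|$.*
3. *If $k\perp\mathbf 1$, then $\|\mathcal L(k)\|_F\lesssim\alpha\|k\|$. Consequently, $\|\mathcal L(k)^\circ\|_F\lesssim\alpha\|k\|$ for every $k$.*
4. *$\|\mathcal L(k)\|\lesssim\alpha\|k\|_\infty+\|k\|/\sqrt P$.*
5. *If $\alpha\to0$ and $k\perp\mathbf 1$, then $\|\mathcal L(k)^\circ\|_F=(1+o(1))\alpha\|k\|$ and $|\mathcal L(k)|_d^2\gtrsim\alpha^3\|k\|^2$.*

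These estimates are linear in $k$. The entropy production involves $E^{-1}$, however, and the residuals may span many orders of magnitude. We therefore pass to a bounded function of $E$. Set $\varphi(e)=(e-1)/(e+1)$, and choose the scale of $r$ so that

$$Y=\varphi(E)\quad\text{has trace zero.} \tag{11}$$

Since $2|\varphi(e)-\varphi(e')|\le|\log(e/e')|\le|e-e'|/\sqrt{ee'}$, Lemma 1 gives

$$\Pi\ge4|Y|_d^2. \tag{12}$$

**Lemma 4.** *If properties 1–4 of Lemma 3 hold, then every residual satisfies $\|Y\|_F^2\gtrsim\alpha^2D(r)$.*

*Proof.* Let $\Lambda=4/(c_0\alpha)$ and $\mathcal S=\{\mu:K_\mu>\Lambda\}$. From $E+I\succeq K_\mu u_\mu u_\mu^T$ we get $u_\mu^T(E+I)^{-1}u_\mu\le1/K_\mu$. Since $Y=I-2(E+I)^{-1}$, each $\mu\in\mathcal S$ satisfies $u_\mu^TYu_\mu\ge c_0\alpha/2$. As $Y$ is traceless, property 3 yields

$$\alpha|\mathcal S|\lesssim\operatorname{tr}[Y\mathcal L(\mathbf 1_{\mathcal S})^\circ]\lesssim\alpha|\mathcal S|^{1/2}\|Y\|_F.$$

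Thus $|\mathcal S|\lesssim\|Y\|_F^2$.

Now truncate, setting $k_\mu=\min(K_\mu,\Lambda)-1$ and $E'=I+\mathcal L(k)\succeq0$. The difference $E-E'$ has rank at most $|\mathcal S|$, and $\varphi^2$ has total variation 2 on $[0,\infty)$. By interlacing,

$$\|\varphi(E')\|_F^2\le\|Y\|_F^2+2|\mathcal S|\lesssim\|Y\|_F^2 .$$

We have $\mathcal L(k)=\varphi(E')(E'+I)$ and $\alpha\|k\|_\infty\lesssim1$. Properties 2 and 4 then give

$$\alpha^2\|k\|^2\lesssim\|\mathcal L(k)\|_F^2\lesssim\|Y\|_F^2\,(1+\|k\|^2/P).$$

Hence $\|Y\|_F^2\gtrsim\alpha^2\min(\|k\|^2,P)\ge\alpha^2D(r)$. ∎

To return from $\|Y\|_F$ to $|Y|_d$, condition on $U$ and on a spectrum of $H$ satisfying Eq. (7). Apply Lemma 2 with the weights $[\varphi(e_a)-\varphi(e_b)]^2$. Their average is $2\|Y\|_F^2/(N-1)$, and their maximum is at most $4\|Y\|^2$. For each fixed residual we obtain

$$\Pr\big(|Y|_d^2<c\,\alpha\|Y\|_F^2\big)\lesssim\exp\big(-cN\|Y\|_F^2/\|Y\|^2\big). \tag{13}$$

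### B. Label noise independent of the inputs

**Theorem 2.** *Consider a single layer with $N<P\le N^{2-\eta}$. Let $y=X^Tv+\epsilon$, where $\epsilon\ne0$ is any deterministic or random vector independent of $X$. Then w.h.p.*

$$\Pi\gtrsim N^4/P^3 .$$

*If the $\epsilon_\mu$ are independent uniform signs and $P\ge N\log^3N$, then $\Pi\simeq2N^4/P^3$.*

*Proof.* The residual depends only on $U$ and $\epsilon$, so Eq. (13) applies, with failure probability $O(e^{-cN})$. By Eq. (12) and Lemma 4, it suffices to show that $D(r)\gtrsim N$ w.h.p.

Condition on $\hat\epsilon=\epsilon/\|\epsilon\|$. The angle $\vartheta$ between $r$ and $\hat\epsilon$ satisfies $\sin^2\vartheta=\|U^T\hat\epsilon\|^2\ge\alpha/2$ w.h.p. The law of $r$ is invariant under rotations that fix $\hat\epsilon$. After rescaling, we can therefore write $r=a\hat\epsilon+g$, where $g$ is standard Gaussian and $a$ is a random scalar. W.h.p., $\|r\|^2\le\|g\|^2/\sin^2\vartheta\le4P/\alpha$ and $|a|\le4P$.

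For fixed $a$ and $b$, the events $\big||a\hat\epsilon_\mu+g_\mu|-b\big|\le0.2$ are independent, each of probability at most $0.32$. Apply Hoeffding's inequality on a grid of spacing $0.1$ in $|a|\le4P$, $0\le b\le4P$. W.h.p., for every $b\le4P$, at least $P/2$ indices satisfy $\big||r_\mu|-b\big|\ge0.1$.

If $b\le8/\sqrt\alpha$, these indices contribute $\gtrsim P\alpha=N$ to the sum defining $D(r)$. If $b>8/\sqrt\alpha$, at most $P/4$ indices have $|r_\mu|>b/2$, so the sum is at least $3P/16$. This proves the lower bound.

For random signs, put $h=UU^T\epsilon$, so that $K_\mu-1=-2\epsilon_\mu h_\mu+h_\mu^2$. We have $\|h\|^2\simeq N$. Hoeffding's inequality and property 1 give $\|h\|_\infty\lesssim\sqrt{\alpha\log P}\to0$ w.h.p. Hence $\|E-I\|\to0$ and $\|K-\mathbf 1\|^2\simeq4N$.

Centering $K-\mathbf 1$ changes its squared norm by $\|h\|^4/P=o(N)$. Property 5 thus gives $\|E^\circ\|_F^2\simeq4\alpha^2N$. Lemma 2 applies with $\varrho\gtrsim N$, and yields $\Pi\simeq\bar d\,\|E^\circ\|_F^2\simeq2\alpha^3N$. ∎

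Changing the noise distribution can thus lower the threshold from $N^{3/2}$ to $N^{4/3}$, but no further.

### C. Arbitrary labels

We finally allow the labels to be chosen after seeing $X$. Let $\Pi_{\min}(X)$ be the infimum of $\Pi$ over all $y\in\mathbb R^P$ with $r\ne0$.

**Theorem 3.** *Consider a single layer with $N<P\le N^{2-\eta}$.*

*(a) If $P\le(1-\eta)N\log_4N$ or $P\ge N\log_4N$, then w.h.p.*

$$\Pi_{\min}\gtrsim\frac{N^4}{P^3}\,4^{-P/N}.$$

*For the remaining values of $P$, this holds with an additional factor $(N/P)^2$.*

*(b) If $P/N\to\infty$, then w.h.p. there are labels $y\in\{-1,1\}^P$ with $r\ne0$ and*

$$\Pi\lesssim\frac{N^4}{P^3}\,4^{-P/N}.$$

*In particular, $\Pi_{\min}\to\infty$ in probability for $P\le(1-\eta)N\log_4N$, and $\Pi_{\min}\to0$ for $P\ge N\log_4N$.*

The labels in part (b) are signs for which the signed sum of the samples is unusually small. They are analyzed in Appendix C.

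*Proof of (a). Step 1: no residual is close to a sign vector.* Let $\delta=2^{-P/N}/100$. We claim that w.h.p.

$$D(r)\ge\delta^2N\quad\text{for all nonzero } r\in\ker X. \tag{14}$$

Suppose that some rescaled $r\in\ker X$ has $\sum_\mu\min\{(|r_\mu|-1)^2,1\}<\delta^2N$. The set $\mathcal T=\{\mu:|r_\mu|>2\}$ then has size $n\le\delta^2N$. Outside $\mathcal T$, the vector $r$ is within $\delta\sqrt N$ of a sign vector $s$. On the event $\|X\|\le3\sqrt P$, it follows that $X_{\mathcal T^c}s$ lies within $3\delta\sqrt{NP}$ of the span of the samples in $\mathcal T$.

For fixed $\mathcal T$ and $s$, the squared distance has the law of $(P-n)\chi^2_{N-n}$. The bound $\Pr(\chi_j^2\le\rho^2j)\le(e\rho^2)^{j/2}$ shows that the event has probability at most $(10\delta)^{N-n}$. The union bound is at most

$$2^P\sum_{n\le\delta^2N}\binom Pn(10\delta)^{N-n}\le10^{-N}\Big(\frac e{\alpha\delta^3}\Big)^{\delta^2N}\le(e/10)^N,$$

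where we used $\delta\le\min(\alpha,1/100)$. This proves Eq. (14).

By Lemma 4, every residual now satisfies

$$\|Y\|_F^2\gtrsim\tau,\qquad\tau:=\alpha^2N4^{-P/N}.$$

The bound to be proved is $\Pi\gtrsim\alpha\tau$.

*Step 2: a finite net of residuals.* The least singular value of an $N\times N$ Gaussian matrix is below $s$ with probability at most $N^{3/2}s$. This follows by considering the distance of each column from the span of the others. A union bound shows that w.h.p. every $N\times N$ submatrix of $X$ has least singular value at least $4^{-P}$. The corresponding submatrices of $U$ then have least singular value at least $\varsigma=e^{-2P}$.

Normalize $r$ as in Eq. (11), and let $\rho$ be its $N$th largest entry in absolute value. Splitting $U^Tr=0$ into the $N$ largest entries and the rest gives $\varsigma\|r\|_\infty\le\rho\sqrt P$. Also $E\succeq\rho^2\varsigma^2I$, while Eq. (11) forces $E$ to have an eigenvalue at most one. Hence $\|K\|_\infty\le P\varsigma^{-4}\le e^{9P}$.

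Partition $[0,10P]^P$ into cubes of side $1/N$. From each cube containing the vector $(\log(1+K_\mu))_\mu$ of some normalized residual, select one such residual. This net depends only on $U$ and has at most $P^{3P}$ elements.

Since $E+I=\mathcal L(K+\mathbf 1)$, two residuals in the same cube satisfy

$$e^{-1/N}(\tilde E+I)\preceq E+I\preceq e^{1/N}(\tilde E+I).$$

Consequently, $\|Y-\tilde Y\|_F\le4/\sqrt N$.

*Step 3: the case $N\tau\ge c_1P\log P$, with $c_1$ large.* Every net element has $\|\tilde Y\|\le1$, so its failure probability in Eq. (13) is $O(e^{-cN\tau})$. By a union bound, w.h.p. all of them satisfy $|\tilde Y|_d^2\gtrsim\alpha\tau$. For an arbitrary residual,

$$|Y|_d\ge|\tilde Y|_d-4\sqrt{d_{\max}/N}\gtrsim\sqrt{\alpha\tau}.$$

Equation (12) gives $\Pi\gtrsim\alpha\tau$. For large $N$, this case includes all $P\le(1-\eta)N\log_4N$.

*Step 4: the case $N\tau<c_1P\log P$.* This inequality forces $\alpha\lesssim1/\log N$, and hence $\tau\lesssim\alpha^{-2}$. Now normalize $r$ so that $k=K-\mathbf 1$ is orthogonal to $\mathbf 1$. Then $\|k\|^2\ge D(r)$. Lemma 1, properties 3 and 5 of Lemma 3, and Eq. (14) give

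$$\Pi\ge\frac{|E|_d^2}{\|E\|^2}\gtrsim\frac{\alpha^3\|k\|^2}{(1+\alpha\|k\|)^2}\gtrsim\alpha\min(\tau,1).$$

If $P\ge N\log_4N$, then $\tau\le1$, and this is the claimed bound. Otherwise we use $\min(\tau,1)\gtrsim\alpha^2\tau$. ∎

## V. Summary and Outlook

We have determined when the Langevin model of SGD becomes reversible for linear networks with Gaussian inputs and one output. Table I collects the results, under the assumptions and ranges stated above.

| Network | Labels | Entropy production rate | Threshold for $P$ |
|---|---|---|---|
| Two layers, standard initialization | Gaussian noise | $\asymp N^2/P$ | $N^2$ |
| One layer | Gaussian noise | $\simeq N^3/P^2$ | $N^{3/2}$ |
| One layer | Best input-independent noise | $\asymp N^4/P^3$ | $N^{4/3}$ |
| One layer | Best labels with $r\neq0$ | $\asymp(N^4/P^3)\,4^{-P/N}$ | $N\log_4N$ |

*Table I. Sample numbers needed for detailed balance. In the last row, the upper and lower bounds differ by a factor $O(\log^2N)$ for $(1-\eta)N\log_4N<P<N\log_4N$.*

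Three conclusions follow.

1. The detailed-balance approximation of [1] may describe the covariance spectrum well at $P=O(N)$. It cannot be extended to a statement about trajectories there, for any labels with $r\ne0$.
2. Depth changes the threshold. The Hessian spread of a single layer shrinks with $N/P$, whereas that of a conventionally initialized two-layer network does not.
3. For a single layer, the obstruction is the inequality of the residual magnitudes. Independent noise leaves $D(r)\gtrsim N$, and even optimized labels leave $D(r)\gtrsim N4^{-P/N}$.

The lower bounds rely on uniform sampling and unwhitened inputs. If no residual vanishes, drawing samples with probability proportional to $r_\mu^2$ and reweighting the gradients gives $E\propto I$, hence $\Pi=0$. Exact whitening gives $\bar d=0$ for one layer, though in general not for two.

We have not treated the additional irreversibility due to finite step size or multiplicative noise. Networks with several outputs also remain open.

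## Appendix A: Noise spectrum for Gaussian labels

The pair $(r/\|r\|,U)$ is a Haar frame. We may therefore take $r=g\sim\mathcal N(0,I_P)$ and, given $g$, let $U$ be a Haar frame in $g^\perp$. We identify $K$ with the diagonal matrix $\operatorname{diag}(g_\mu^2)$. W.h.p., $\|K\|\lesssim\log P$.

*Proportional regime.* Let $Z$ be an independent $N\times P$ Gaussian matrix with columns $z_\mu$. Realize the range of $U$ as the projection of the row space of $Z$ onto $g^\perp$. Let $E_0$ be the compression of $K$ to the row space of $Z$. Both subspaces are hyperplanes in the span of $g$ and this row space. The eigenvalue counting functions of $E$ and $E_0$ therefore differ by at most two.

We next bound the smallest eigenvalues. An $N\times n$ Gaussian matrix with $n\ge N$ has least singular value at least $\sqrt n-\sqrt N-s$, except with probability $2e^{-s^2/2}$ [14]. For a small fixed $\delta>0$, a union bound gives $Z_{\mathcal T}Z_{\mathcal T}^T\succeq cP\,I$ for all $|\mathcal T|\ge(1-\delta)P$. The same holds for $X$.

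Apply this to $\mathcal T=\{\nu\ne\mu:|g_\nu|>\delta/2\}$. W.h.p., we obtain $E,E_0\succeq cI$ and

$$A_\mu:=ZKZ^T-K_\mu z_\mu z_\mu^T\succeq cP\,I\quad\text{for all }\mu.$$

In particular, $\beta_{\max}\lesssim\log P$, and we may replace $E$ by $E_0$ in $N^{-1}\operatorname{tr}E^{\pm1}$.

The diagonal entries of the projector onto the row space of $Z$ converge uniformly to $\alpha$. Hence $N^{-1}\operatorname{tr}E_0\to1$.

For the inverse we use the standard leave-one-out argument [17]. Put $t_N=\operatorname{tr}(ZKZ^T)^{-1}$ and $q_\mu=z_\mu^TA_\mu^{-1}z_\mu$. Concentration of Gaussian quadratic forms, together with $|\operatorname{tr}A_\mu^{-1}-t_N|\lesssim1/P$, gives $\max_\mu|q_\mu-t_N|\to0$. The Sherman–Morrison formula yields

$$P-N=\sum_\mu\frac1{1+K_\mu q_\mu},\qquad \operatorname{tr}E_0^{-1}=\operatorname{tr}[(ZKZ^T)^{-1}ZZ^T]=\sum_\mu\frac{q_\mu}{1+K_\mu q_\mu}.$$

By the law of large numbers and monotonicity, the first identity gives $t_N\to t_\alpha$. The second then gives $N^{-1}\operatorname{tr}E_0^{-1}\to m(\alpha)$. Therefore

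$$\bar\beta=\frac{2(\operatorname{tr}E\operatorname{tr}E^{-1}-N^2)}{N(N-1)}\to2[m(\alpha)-1].$$

*Strongly underparameterized regime.* Let $\tilde K$ be the compression of $K-I$ to $g^\perp$. Then $\|\tilde K^\circ\|_F^2\simeq2P$ and, w.h.p., $|\operatorname{tr}\tilde K|\le\sqrt P\log P$.

The map $A\mapsto U(U^TAU)^\circ U^T$ is an orthogonal projection on the traceless symmetric matrices over $g^\perp$. This space is irreducible under rotations, so the average of the projection is a multiple of the identity. Comparing dimensions gives

$$\mathbb E\big[\|E^\circ\|_F^2\,\big|\,g\big]=\frac{(N-1)(N+2)}{(P-2)(P+1)}\|\tilde K^\circ\|_F^2\simeq\frac{2N^2}P.$$

The functions $\|E^\circ\|_F$ and $\xi^T(E-I)\xi$, for unit vectors $\xi$, are $2\|\tilde K\|$-Lipschitz in $U$. Their fluctuations are therefore sub-Gaussian on the scale $\log P/\sqrt P$. It follows that $\|E^\circ\|_F^2\simeq2N^2/P$.

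A union bound over a $1/4$-net of the sphere, of size at most $9^N$, also gives $\|E-I\|\lesssim\sqrt\alpha\log P\to0$ w.h.p. Thus $\bar\beta\simeq2\|E^\circ\|_F^2/(N-1)\simeq4\alpha$ and $\beta_{\max}\lesssim\alpha\log^2P$.

## Appendix B: Proof of Lemma 3

We use Theorem 5.62 of [14]. If $a_1,\dots,a_P$ are independent unit vectors in $\mathbb R^n$, with $n\ge P$ and $\mathbb Ea_\mu a_\mu^T=I/n$, then their Gram matrix $\mathcal G$ satisfies

$$\mathbb E\|\mathcal G-I\|\lesssim\Big(\log P\;\mathbb E\max_\mu\sum_{\nu\ne\mu}\langle a_\mu,a_\nu\rangle^2\Big)^{1/2}. \tag{B1}$$

Apply this to the matrices $(x_\mu x_\mu^T)^\circ$, normalized in Frobenius norm. They are isotropic among traceless symmetric matrices. Spherical concentration gives $\mathbb E\max_{\mu\ne\nu}\langle a_\mu,a_\nu\rangle^2\lesssim N^{-2}\log^2P$. The right side of Eq. (B1) is thus $O(\sqrt{P\log^3P}/N)=o(1)$.

W.h.p., we also have $\|x_\mu\|^2=(1+o(1))N$ uniformly in $\mu$, and $\sum_\mu(\|x_\mu\|^2-N)^2\le3NP$. For $A=\sum k_\mu x_\mu x_\mu^T$, it follows uniformly in $k$ that

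$$\|A^\circ\|_F=(1+o(1))N\|k\|,\qquad \|A-A^\circ\|_F\le\sqrt{3P}\,\|k\|\quad\text{if }k\perp\mathbf 1. \tag{B2}$$

Now $P\mathcal L(k)=H^{-1/2}AH^{-1/2}$ and $\|H\|\le9$. This proves property 2 and the lower bound in property 1.

If $\alpha\ge1/16$, the upper bounds in properties 1, 3 and 4 follow from $\|U\|=1$. We therefore assume $\alpha<1/16$. Then $\|H^{-1/2}-I\|\lesssim\sqrt\alpha$, which gives the upper bound in property 1 and

$$\|P\mathcal L(k)-A\|_F\lesssim\sqrt\alpha\,\|A\|_F. \tag{B3}$$

Equations (B2) and (B3) imply property 3 and the first part of property 5.

For property 4, the Gaussian bound on the largest singular value and a union bound show that w.h.p. every set $\mathcal S$ of size $n$ satisfies

$$\|X_{\mathcal S}\|^2\lesssim N+n\log(eP/n)\le N+\sum_{j\le n}\log(eP/j).$$

Integrate this over the level sets of $|k|$. With $k_j^*$ the decreasing rearrangement of $|k|$, we obtain

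$$\|A\|\lesssim N\|k\|_\infty+\sum_jk_j^*\log(eP/j)\lesssim N\|k\|_\infty+\sqrt P\,\|k\|.$$

Dividing by $P$ proves property 4.

It remains to prove the second part of property 5. The eigenvalues of $H$ have variance $\simeq\alpha$ and range $O(\sqrt\alpha)$. Hence there are disjoint index sets $\mathcal I,\mathcal J$, of size $\gtrsim N$, with $d_{ij}\gtrsim\alpha$ on $\mathcal I\times\mathcal J$.

Expressed in the eigenbasis of $H$, the frame $U$ is still Haar distributed and independent of the eigenvalues. We may thus realize it as the polar factor of a Gaussian matrix $Z$ that is independent of them. Apply Eq. (B1) to the normalized matrices $z_{\mu,\mathcal I}\,z_{\mu,\mathcal J}^T$, whose inner products obey the same bound as before. It shows that the $\mathcal I\times\mathcal J$ block of $\sum k_\mu z_\mu z_\mu^T$ has Frobenius norm $\gtrsim N\|k\|$.

By Eqs. (B2) and (B3) for $Z$, this block differs from that of $P\mathcal L(k)$ by $O(\sqrt\alpha\,N\|k\|)$. Since $\alpha\to0$, we conclude that $|\mathcal L(k)|_d^2\gtrsim\alpha^3\|k\|^2$. ∎

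## Appendix C: Proof of Theorem 3(b)

Theorem 1 of [12] states the following. If $N\to\infty$ and $N=o(P)$, then for every fixed $\kappa>1$, w.h.p. some $s\in\{-1,1\}^P$ satisfies

$$\|Xs\|_\infty\le\kappa\sqrt{\pi P/2}\;2^{-P/N}.$$

Take $y=s$ and $h=UU^Ts$. Then $\|h\|^2\lesssim N4^{-P/N}$ and $r=s-h\ne0$. It suffices to show that $\Pi\lesssim\alpha^3\|h\|^2$.

Split $K=\mathbf 1+k+k'$, with $k_\mu=\min(K_\mu,4)-1$ and $k'_\mu=(K_\mu-4)_+$. Let $\mathcal S=\{\mu:|h_\mu|>1\}$. Then

$$|k_\mu|\le3\min(|h_\mu|,1),\qquad 0\le k'_\mu\le4h_\mu^2\,\mathbf 1_{\mu\in\mathcal S}.$$

Property 4 of Lemma 3 gives $\|\mathcal L(k)\|\to0$, so $E\succeq I/2$. Since $|\mathcal S|\le\|h\|^2\lesssim P\alpha^2$, it also gives

$$\sum_{\mu\in\mathcal S}h_\mu^2\le\|\mathcal L(\mathbf 1_{\mathcal S})\|\,\|h\|^2\lesssim\alpha\|h\|^2.$$

Set $e_0=1+\operatorname{tr}\mathcal L(k)/N$, so that $E-e_0I=\mathcal L(k)^\circ+\mathcal L(k')$. By properties 3 and 1,

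$$\|\mathcal L(k)^\circ\|_F^2\lesssim\alpha^2\|h\|^2,\qquad\operatorname{tr}\mathcal L(k')\lesssim\alpha^2\|h\|^2.$$

Let $\chi$ clip real numbers to $[-1,1]$. Put $\psi(x)=x\chi(x)=\min(x^2,|x|)$ and $\Psi=\sum_a\psi(e_a-e_0)$. Since $\chi^2\le\psi$ and $\mathcal L(k')\succeq0$,

$$\Psi=\operatorname{tr}[\chi(E-e_0I)(E-e_0I)]\le\sqrt\Psi\,\|\mathcal L(k)^\circ\|_F+\operatorname{tr}\mathcal L(k').$$

Hence $\Psi\lesssim\alpha^2\|h\|^2$.

Finally, $e_a,e_b\ge1/2$ implies $\beta_{ab}\le4\psi(e_a-e_b)\lesssim\psi(e_a-e_0)+\psi(e_b-e_0)$. Equations (3) and (7) give $\Pi\lesssim d_{\max}\Psi\lesssim\alpha^3\|h\|^2$. ∎
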